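# A short proof of the almost sure convergence of a wavelet estimator of the smoothness parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meller and Jarzębkowska proved that a wavelet estimator converges almost surely to the Besov smoothness parameter $s^*(f)$ of a density $f\in L^2(\mathbb R)$, along suitable bandwidth sequences depending on $f$ and for sufficiently large samples. Their theorem assumes $0<s^*(f)<p+1/2$ for splines of degree $p$, and $0<s^*(f)<r$ for an $r$-regular analysis. We obtain it in full by computing a single expectation. We also prove their consistency theorem for piecewise constant densities without numerical computation. That proof covers every spline degree $p\ge1$ and every density which is a finite combination of truncated powers of one degree $m<p$.

2020 *Mathematics Subject Classification*: 62G05, 41A15, 42C40.

*Key words and phrases*: smoothness parameter, Besov spaces, density estimation, spline wavelets.

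## 1. Introduction

**Definition 1.1.** The *smoothness parameter* of $f\in L^2(\mathbb R)$ is
$$s^*(f)=\sup\{s>0: f\in B^s_{2,\infty}(\mathbb R)\},\qquad \sup\emptyset=0 .$$

Here $f\in B^s_{2,\infty}(\mathbb R)$ means that $\|\Delta_t^\ell f\|_2=O(t^s)$ as $t\to0^+$, where $\Delta_tf=f(\cdot+t)-f$ and $\ell$ is any integer greater than $s$ (see [DL, Chapter 2]).

The estimation of $s^*(f)$ from a sample was studied with histograms in [DKW], and with compactly supported wavelets in [DC] and [CDW]. Meller and Jarzębkowska [MJ] treated scaling functions with exponential decay, including spline ones. This note gives short proofs of their convergence and consistency theorems.

Let $\phi$ be a real scaling function with orthonormal integer translates. For $h>0$ let $V_h$ be the closed span of $\{\phi(\cdot/h-k)\}_{k\in\mathbb Z}$, so that $V_h\subset V_{h/2}$. As in [MJ], there are two settings.

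- In a *spline multiresolution analysis* ($p$-SMA, $p\ge1$), the space $V_h$ consists of the functions in $L^2(\mathbb R)\cap C^{p-1}(\mathbb R)$ which are polynomials of degree at most $p$ between consecutive points of $h\mathbb Z$. The function $\phi$ decays exponentially [D, Section 5.4]. In this case we put $\rho=p+1/2$.
- In an *$r$-regular multiresolution analysis* ($r$-RMA), $\phi$ and its derivatives up to order $r$ decay faster than any power of $|x|$ [M, Chapter 2]. In this case we put $\rho=r$.

In both settings the decay of $\phi$ gives
$$\Theta:=\sup_{y\in\mathbb R}\sum_{k\in\mathbb Z}\phi(y-k)^2<\infty. \tag{1.1}$$
The orthogonal projection $P_h$ onto $V_h$ has the kernel
$$K_h(x,y)=\frac1h\sum_{k\in\mathbb Z}\phi\Big(\frac xh-k\Big)\phi\Big(\frac yh-k\Big),$$
and $Q_h=P_{h/2}-P_h$ is the orthogonal projection onto $W_h=V_{h/2}\ominus V_h$. These operators depend only on the spaces $V_h$. In particular, results on $Q_h$ apply to the Battle–Lemarié wavelets and, for $p=1$, to the Franklin–Strömberg wavelet.

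## 2. Main results

Let $X_1,X_2,\dots$ be i.i.d. random variables with density $f\in L^2(\mathbb R)$. Given sample sizes $n(h)$, put
$$f_h=\frac1{n(h)}\sum_{i=1}^{n(h)}K_h(\cdot,X_i),\qquad D_h=f_{h/2}-f_h .$$
Following [MJ], let $\mathcal P_f^*$ be the set of sequences $\{h_k\}_{k\ge1}\subset(0,1)$ such that $Q_{h_k}f\neq0$ for all $k$, and
$$h_k\le\lambda2^{-k}\ \text{ for some }\lambda>0,\qquad \lim_{k\to\infty}\log_{h_k}\|Q_{h_k}f\|_2=s^*(f). \tag{2.1}$$

The proofs of the statements below are in Section 4.

**Theorem 2.1.** *Consider a $p$-SMA or an $r$-RMA. Suppose that $0<s^*(f)<\rho$ and $\{h_k\}\in\mathcal P_f^*$. Suppose also that for some $c>0$,*
$$n(h)\ge c\,h^{-(2\rho+1)}\quad\text{for } h=h_k \text{ and } h=h_k/2,\ k\ge1. \tag{2.2}$$
*Then, almost surely,*
$$\lim_{k\to\infty}\frac{\|D_{h_k}\|_2}{\|Q_{h_k}f\|_2}=1\qquad\text{and}\qquad\lim_{k\to\infty}\log_{h_k}\|D_{h_k}\|_2=s^*(f). \tag{2.3}$$

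The exponent $2\rho+1$ equals $2(p+1)$ for a $p$-SMA and $2(r+1/2)$ for an $r$-RMA. So the second limit in (2.3) gives [MJ, Theorem 2.2], with the same range of smoothness and the same sample sizes.

The proof in [MJ], which follows [DKW], splits $\|f_h-P_hf\|_2^2$ into diagonal and off-diagonal sums. It bounds the variance of each by fourth-order kernel integrals, and then uses Chebyshev's inequality and the Borel–Cantelli lemma. We use only the classical bound for the mean of $\|f_h-P_hf\|_2^2$ (see e.g. [HKPT, Chapter 10]), together with the standard fact that a nonnegative series with finite expectation converges almost surely. The point is that the mean squared *relative* errors are already summable. Neither a fourth-order estimate nor a wavelet characterisation of Besov spaces is needed.

The set $\mathcal P_f^*$ depends on the unknown density. To obtain a consistent estimator one must bound $\|Q_hf\|_2$ from below at every small scale. For step functions this is done in [MJ] by estimating a primitive of an infinitely supported wavelet and controlling the interaction of the jumps. The estimate is proved there for $p=1$ and checked by computer for $p\le6$. We replace it by the following lemma.

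**Lemma 2.2.** *Consider a $p$-SMA and put $d=2p+1$. There is a function $u\in C^{2p}(\mathbb R)$, supported in $[0,d]$, such that $w:=u^{(p+1)}\in W_1$ and*
$$M_j:=\min_{0\le t\le1}\big(|u^{(j)}(t)|+|u^{(j)}(1-t)|\big)>0\qquad\text{for } 1\le j\le p. \tag{2.4}$$

Up to a constant, $w$ is the compactly supported spline wavelet of Chui and Wang [CW]; we verify the properties we need. The idea of testing a singularity against the initial piece of a compactly supported wavelet comes from [DC] and [CDW], where nonvanishing of that piece is a hypothesis [CDW, Assumption 2.1]. Here the piece is explicit, and reflection reaches the remaining positions of the singularity.

Write $x_+^m=x^m$ for $x>0$ and $x_+^m=0$ for $x\le0$, also when $m=0$.

**Theorem 2.3.** *Consider a $p$-SMA and an integer $0\le m<p$. Let*
$$H(x)=\sum_{i=1}^{J}v_i(x-a_i)_+^m,\qquad a_1<\dots<a_J,\quad v_i\ne0,\quad J\ge2, \tag{2.5}$$
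*and suppose that $H\in L^2(\mathbb R)$. Then $s^*(H)=m+1/2$, and there are $A,B,h_0>0$ such that*
$$A\,h^{m+1/2}\le\|Q_hH\|_2\le B\,h^{m+1/2}\qquad\text{for } 0<h<h_0. \tag{2.6}$$

**Corollary 2.4.** *Consider a $p$-SMA and a density $f\in L^2(\mathbb R)$ of the form (2.5) with $0\le m<p$. Let $h_k\in(0,1)$ satisfy $h_k\le\lambda2^{-k}$ for some $\lambda>0$, and assume (2.2). Then*
$$\log_{h_k}\|D_{h_k}\|_2=s^*(f)+O(1/k)\quad\text{a.s.},$$
*where $s^*(f)=m+1/2$.*

For $p=1$ and $m=0$, these two statements give [MJ, Theorem 2.6 and Corollary 2.7]. For general $p$ and $m$, they prove the extensions announced in [MJ, Section 3].

## 3. Extensions

Geometric decay of the bandwidths is not essential. As (4.2) below shows, under (2.2) the first limit in (2.3) holds for any $h_k\to0$ such that
$$\sum_k h_k^{2\rho}\,\|Q_{h_k}f\|_2^{-2}<\infty .$$
By (2.6), the estimator in Corollary 2.4 therefore remains strongly consistent whenever $\sum_kh_k^{2(p-m)}<\infty$, for example for $h_k=1/(k+1)$.

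On the other hand, (2.6) does not extend to $m=p$. A B-spline of degree $p$ with integer knots has the form (2.5) with $m=p$, and it is annihilated by every $Q_{2^{-k}}$, $k\ge0$.

## 4. Proofs

### 4.1. Proof of Theorem 2.1

By orthonormality and (1.1),
$$\|K_h(\cdot,y)\|_2^2=\frac1h\sum_{k\in\mathbb Z}\phi\Big(\frac yh-k\Big)^2\le\frac\Theta h .$$
Thus the $K_h(\cdot,X_i)$ are bounded i.i.d. random elements of $L^2(\mathbb R)$, with mean $P_hf$. Variances of independent terms add, so
$$E\|f_h-P_hf\|_2^2\le\frac{E\|K_h(\cdot,X_1)\|_2^2}{n(h)}\le\frac{\Theta}{h\,n(h)}. \tag{4.1}$$

We have $D_h-Q_hf=(f_{h/2}-P_{h/2}f)-(f_h-P_hf)$. Hence (4.1) and (2.2) give $E\|D_{h_k}-Q_{h_k}f\|_2^2\le Ch_k^{2\rho}$ with $C=4\Theta/c$. By (2.1) and $s^*(f)<\rho$,
$$E\sum_k\frac{\|D_{h_k}-Q_{h_k}f\|_2^2}{\|Q_{h_k}f\|_2^2}\le C\sum_k\frac{h_k^{2\rho}}{\|Q_{h_k}f\|_2^2}=C\sum_kh_k^{2(\rho-s^*(f))+o(1)}<\infty. \tag{4.2}$$

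The random series on the left is therefore almost surely finite, so its terms tend to zero. By the triangle inequality, $\|D_{h_k}\|_2/\|Q_{h_k}f\|_2\to1$ almost surely. Taking logarithms to base $h_k$ and using (2.1) gives the second limit in (2.3). ∎

### 4.2. Proof of Lemma 2.2

Let $N$ be the B-spline of degree $d$ with knots $0,1,\dots,d+1$. It is of class $C^{d-1}$, positive on $(0,d+1)$ and zero elsewhere. Put
$$u(x)=\sum_{k\in\mathbb Z}(-1)^{k-1}N(k)\,N(2x+1-k).$$
Only $k=1,\dots,d$ contribute, so $u$ is a $C^{d-1}$ spline of degree $d$ with knots in $\frac12\mathbb Z$, supported in $[0,d]$. If $x\in\mathbb Z$, the substitution $k\mapsto2x+1-k$ changes the sign of the sum. Hence $u$ vanishes on $\mathbb Z$.

Clearly $w=u^{(p+1)}\in V_{1/2}$. If $g\in V_1$, then $g^{(p)}$ equals a constant $\gamma_k$ on each interval $(k,k+1)$. Integrating by parts $p$ times, we get
$$\int gw=(-1)^p\int g^{(p)}u'=(-1)^p\sum_k\gamma_k\big(u(k+1)-u(k)\big)=0 .$$
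Thus $w\in W_1$.

On $[0,1]$ the spline $u$ has the form $a x^d+b(2x-1)_+^d$. Here $a>0$, since $u(x)=N(1)N(2x)$ on $[0,1/2]$, and $b=-a$, since $u(1)=0$. Consequently, for $1\le j\le p$ and $0\le t\le1$,
$$u^{(j)}(t)=\frac{a\,d!}{(d-j)!}\Big(t^{d-j}-2^j(2t-1)_+^{d-j}\Big).$$
This is nonzero on the set $(0,1/2]\cup\{1\}$. For each $t\in[0,1]$, that set contains $t$ or $1-t$. Now (2.4) follows by continuity. ∎

### 4.3. Proof of Theorem 2.3

*Lower bound.* Let $0<h<(a_2-a_1)/d$, and write $a_1=h(k+t)$ with $k\in\mathbb Z$ and $0\le t<1$. The spaces $V_1$ and $V_{1/2}$ are invariant under reflection and integer translation. Therefore
$$w_1(x)=w(x/h-k),\qquad w_2(x)=w(k+1-x/h)$$
belong to $W_h$. Both have norm $h^{1/2}\|w\|_2$. Both are supported in $(-\infty,a_2)$, where $H(x)=v_1(x-a_1)_+^m$. A change of variable and integration by parts give
$$\langle H,w_1\rangle=v_1h^{m+1}\int(y-t)_+^m\,w(y)\,dy=(-1)^{m+1}m!\,v_1h^{m+1}u^{(p-m)}(t),$$
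$$\langle H,w_2\rangle=v_1h^{m+1}\int(1-t-y)_+^m\,w(y)\,dy=m!\,v_1h^{m+1}u^{(p-m)}(1-t).$$
Since $\langle H,w_i\rangle=\langle Q_hH,w_i\rangle$, the Cauchy–Schwarz inequality and (2.4) yield
$$2h^{1/2}\|w\|_2\,\|Q_hH\|_2\ge m!\,|v_1|\,M_{p-m}\,h^{m+1}.$$

*Upper bound.* The polynomials $(x-l)^p$, $0\le l\le p$, form a basis of the polynomials of degree at most $p$. So $(x-t)^m=\sum_{l=0}^pc_l(t)(x-l)^p$, with $c_l$ polynomial in $t$. For $0\le t<1$ the functions
$$e_t(x)=(x-t)_+^m-\sum_{l=0}^pc_l(t)(x-l)_+^p$$
are uniformly bounded and vanish outside $[0,p]$. Write $a_i=h(k_i+t_i)$ with $k_i\in\mathbb Z$ and $0\le t_i<1$, and put
$$e(x)=h^m\sum_{i=1}^Jv_i\,e_{t_i}(x/h-k_i).$$
Then $H-e$ is square integrable and is a combination of the functions $(x/h-k)_+^p$, $k\in\mathbb Z$. Hence $H-e\in V_h$, and
$$\|Q_hH\|_2=\|Q_he\|_2\le\|e\|_2\le Bh^{m+1/2}$$
with $B$ independent of $h$.

*The value of $s^*(H)$.* For any integer $\ell>m$, the function $G=\Delta_1^\ell x_+^m$ is bounded and supported in $[-\ell,0]$. It is nonzero, as it equals $(x+\ell)^m$ on $(-\ell,1-\ell)$. We have
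$$\Delta_t^\ell H(x)=t^m\sum_{i=1}^Jv_i\,G\big((x-a_i)/t\big),$$
and for small $t>0$ the summands have disjoint supports. So for such $t$ the norm $\|\Delta_t^\ell H\|_2$ is a fixed positive multiple of $t^{m+1/2}$. Thus $H\in B^s_{2,\infty}(\mathbb R)$ exactly when $s\le m+1/2$. ∎

### 4.4. Proof of Corollary 2.4

By Theorem 2.3, $s^*(f)=m+1/2<\rho$, and $\{h_k\}\in\mathcal P_f^*$ once finitely many terms are discarded. The first limit in (2.3), together with (2.6), gives
$$\log\|D_{h_k}\|_2=(m+1/2)\log h_k+O(1)\quad\text{a.s.}$$
It remains to divide by $\log h_k$ and use $|\log h_k|\ge k\log2-\log\lambda$. ∎
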